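# Robust Features Can Be Forged: A Sharp Width Law for Adversarial Robustness Under Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2025) model adversarial training with a two-layer smoothed ReLU convolutional network on patch data. Each class has a sparse robust feature of amplitude $\alpha$ and a dense non-robust feature of amplitude $\beta\ll\alpha$. We ask how robust *any* network of this form can be on this data, and we find the asymptotically exact answer. Below $\ell_\infty$-radius $\beta/2$, one filter per class is fully robust, and it uses the non-robust feature. At radii $\epsilon\ll\alpha$ above $\beta/2$, with $k$ classes and $m$ filters per class, the best robust accuracy over all weights is
$$(1+o(1))\min\Big\{1,\ \frac{m\alpha}{2\epsilon k}\Big\}.$$
The obstruction is that an adversary can write a faint copy of another class's robust feature on every patch. At the polylogarithmic width used by Li and Li, every network therefore has vanishing robust accuracy, which disproves their robustness theorem. Finally, on noiseless data and from axis-aligned initialization, we prove that the two training methods rank in the opposite order. Standard training reaches radius about $\beta/2$. Their adversarial training learns the robust feature and ends with radius $o(\beta)$.

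## 1 Introduction

Neural networks can be fooled by small input perturbations (Szegedy et al., 2014), and adversarial training is the standard defense (Madry et al., 2018). An influential explanation is that data contain both robust and non-robust features, and that ordinary training relies on the second kind (Ilyas et al., 2019).

Li and Li (2025) turned this explanation into a mathematical model. The robust feature is strong and occupies few patches. The non-robust feature is weak, but occupies so many patches that gradient descent learns it first. They argue that adversarial training shifts the weights to the robust feature, and conclude that the network becomes robust.

This conclusion needs two properties of the robust feature: it must be hard to *erase* and hard to *forge*. Its strength gives the first. The second is in doubt, because the network adds evidence over all patches and the adversary can write on all of them. This raises two questions:

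> **Q1:** *What is the best robust accuracy that any network of a given width can achieve on this data?*
>
> **Q2:** *Does moving from the non-robust feature to the robust feature make the network more robust at all?*

Our answers are as follows.

- We determine the optimal robust accuracy as a function of width and radius, *including the leading constant* (Theorem 4.1). Beyond radius $\beta/2$, full robustness takes about $2k\epsilon/\alpha$ filters *per class*.
- We give non-asymptotic bounds for all parameter values (Theorem 4.2). Under the assumptions of Li and Li, *every* choice of weights has robust accuracy at most $\operatorname{polylog}(k)/k$ (Corollary 4.3). Their Proposition 3.2 and Theorem 4.4 are thus false as stated, and no change of training algorithm can restore the latter.
- In a noiseless setting where both training dynamics can be solved, their adversarial training does suppress the non-robust feature and learn the robust one. In doing so, it *reduces* the robust radius by an unbounded factor (Theorem 4.4).

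### 1.1 Related Works

**Feature Learning Theory of Adversarial Training.** Allen-Zhu and Li (2022) analyze adversarial training on sparse coding data, using neurons with biases. Li and Li (2025) use the bias-free architecture of Allen-Zhu and Li (2023), and patch models have since been applied to adversarial distillation (Lee and Chung, 2026). These works follow particular trajectories. Our main theorem optimizes over all weights.

**Network Size Needed for Robustness.** Laws of robustness bound the Lipschitz constant of networks that fit noisy labels (Bubeck and Sellke, 2021; Shmalo, 2026). Li et al. (2022) give exponential size bounds for worst-case separated sets. Closest to our proofs are the width bounds for robust memorization (Egosi et al., 2025; Kim et al., 2025), from which we take the idea of perturbing inside the kernel of a weight matrix. For example, Kim et al. show that some $N$ points in $\mathbb R^d$ need first-layer width $\rho^2\min\{N-1,d\}$ at relative $\ell_2$-radius $\rho$.

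Applied to our whole first layer, such arguments give nothing, since $k$ filters already span all robust features. We show that about $2k^2\epsilon/\alpha$ filters are needed in total for $k$ well-separated classes, and we match the constant.

**Pooling and Failures of Adversarial Training.** Singla et al. (2021) show that shift invariance destroys the margin of a single-dot image, for linear classifiers and a convolutional kernel. Our warm-up is in the same spirit. Goh (2019) observes that perturbations can carry faint robust cues, and Herzog et al. (2026) discuss additive attacks on sum pooling. Clarysse et al. (2023) prove that adversarial training can hurt linear classifiers when samples are scarce. The loss of robustness in Theorem 4.4 occurs at the population level.

## 2 Problem Setup

### 2.1 Notations

We write $z_+=\max\{z,0\}$, and $\|\cdot\|$ for the $\ell_\infty$-norm, in which all distances are measured. The oscillation of $g$ on a compact set $Q$ is $\operatorname{osc}_Q g=\max_Q g-\min_Q g$.

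### 2.2 Data Distribution

Let $k\ge2$, and let $u_1,\dots,u_k,v_1,\dots,v_k$ be distinct standard basis vectors of $\mathbb R^d$. Fix amplitudes $\alpha\ge\beta>0$ and patch counts $s,n\ge1$, and put $P=s+n$.

**Definition 2.1 (Patch Data).** A *template* of class $y$ is an element of $(\mathbb R^d)^P$ with $s$ *robust patches* equal to $\alpha u_y$ and $n$ *non-robust patches* equal to $\beta v_y$, in any order. The label $y$ is uniform on $[k]$. Given $y$, with probability at least $1-\delta$, the input $X$ lies within distance $\nu$ of a template of class $y$.

This includes the distribution of Li and Li with fixed patch counts and class-independent mean amplitudes. Their Gaussian noise has variance $1/d$ per coordinate, so $\nu=o(1)$ and $\delta=e^{-\Omega(\log^2d)}$.

### 2.3 Network Learner

Fix an integer $q\ge3$ and any $\varrho>0$. The smoothed ReLU $\sigma$ is given by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,z_+/\varrho\}^{q-1}$. A network of width $m$ has filters $W_i=\{w_{i,1},\dots,w_{i,m}\}$ for each class $i$, and outputs
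$$F_i(X)=\sum_{p\in[P]}f_i(x_p),\qquad f_i(x)=\sum_{l\in[m]}\sigma(\langle w_{i,l},x\rangle).$$
The relative weight of the two features is
$$\kappa=\frac{s\alpha^q}{n\beta^q}.$$
Note that $s/n\le s\alpha/(n\beta)\le\kappa$.

**The Setting of Li and Li.** Their Assumptions 2.3 and B.3 require $q=3$, $\kappa\ll1$, $\alpha\gg\epsilon>\beta$, $d=\operatorname{poly}(k)$ and $m=\operatorname{polylog}(d)$. They also take $\alpha,\beta,\epsilon,P=\Theta(1)$, so we read $\ll$ there as a large constant factor. Our conclusions also hold if these ratios grow slowly.

**Definition 2.2 (Robustness).** A network is *$\epsilon$-robust at* $(X,y)$ if $F_y(X')>F_j(X')$ whenever $j\ne y$ and $\|X'-X\|\le\epsilon$. A class is *$\epsilon$-robust* if this holds at its templates. We write

- $\operatorname{rad}(F)$ for the supremum of the radii at which all classes are robust;
- $K(m,\epsilon)$ for the largest number of $\epsilon$-robust classes of a network of width $m$;
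- $\operatorname{Acc}^*(m,\epsilon)$ for the supremum, over networks of width $m$, of the probability of being $\epsilon$-robust at $(X,y)$.

The network ignores the order of the patches, so for $\nu<\epsilon$ the triangle inequality gives
$$(1-\delta)\frac{K(m,\epsilon+\nu)}k\ \le\ \operatorname{Acc}^*(m,\epsilon)\ \le\ \frac{K(m,\epsilon-\nu)}k+\delta. \tag{1}$$

### 2.4 Standard and Adversarial Training

Standard training is gradient descent on the cross-entropy loss with step size $\eta$. The adversarial training of Li and Li takes the same step after replacing each input by
$$\widetilde X=X+\operatorname{Clip}_\epsilon\big(-\tilde\eta\,\nabla_XF_y(X)\big),$$
where each coordinate is clipped to $[-\epsilon,\epsilon]$. Only Theorem 4.4 concerns training.

## 3 Warm Up: The Non-Robust Feature Is the More Robust One

Define
$$r_R=\frac{\alpha}{1+(P/s)^{1/q}},\qquad r_{NR}=\frac{\beta}{1+(P/n)^{1/q}}.$$

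**Proposition 3.1 (The Radius of Each Feature).** *Let $m=1$ and $w_{i,1}=\gamma u_i$ with $\gamma>0$. If $\epsilon\ge r_R$, no class is $\epsilon$-robust. If $\epsilon<r_R$ and $\gamma\le\varrho/\alpha$, every class is $\epsilon$-robust. The same statements hold for $w_{i,1}=\gamma v_i$ with $r_{NR}$ in place of $r_R$.*

The two radii satisfy
$$r_R\le\kappa^{1/q}\beta,\qquad r_{NR}\ge\frac{\beta}{2+\kappa}. \tag{2}$$
So the condition $\kappa\ll1$, which makes the non-robust feature easier to learn, also makes it harder to attack.

This already contradicts Proposition 3.2 of Li and Li, which asserts that $w_{i,1}=\gamma u_i$ is robust at a radius $\epsilon>\beta$. Their proof bounds a wrong output by about $P\gamma\epsilon$, absorbs $P$ as a constant, and compares the result with $s\gamma\alpha$. However, $\kappa\le1$ forces $P\epsilon>s\alpha$.

The data themselves are easy to classify robustly. With a negative bias, as in the construction of Frei et al. (2023), the outputs $\sum_p\sigma(\langle u_i,x_p\rangle-\alpha/2)$ make every class robust for all $\epsilon<\alpha/2$. The question is whether other weights achieve this in the given architecture.

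## 4 Main Results

**Theorem 4.1 (The Sharp Width Law).** *Fix $q\ge3$ and $c\in(0,1/2)$. Consider any sequence of instances with $\kappa\to0$, $\nu/\epsilon\to0$ and $k\delta\to0$.*

- *If $\epsilon\le(\frac12-c)\beta$, then $\operatorname{Acc}^*(1,\epsilon)\to1$.*
- *If $\epsilon\ge(\frac12+c)\beta$, $\epsilon/\alpha\to0$ and $m\to\infty$, then*
$$\operatorname{Acc}^*(m,\epsilon)=(1+o(1))\min\Big\{1,\ \frac{m\alpha}{2\epsilon k}\Big\}.$$

The next theorem needs no limits and no assumption on $\kappa$. Put
$$\psi(z)=\max\{z_+,z_+^q\},\qquad \Psi(r)=s\,\psi(\alpha/r-1)+n\,\psi(\beta/r-1).$$
On $(0,\alpha]$, the function $\Psi$ decreases strictly and continuously from $\infty$ to $0$. Let $r^*$ be the solution of $\Psi(r^*)=P$.

**Theorem 4.2 (Non-asymptotic Bounds).** *For all parameter values, the following hold.*

*(a) If $\epsilon>r^*$, then*
$$K(m,\epsilon)\le1+\frac{2m\alpha}{\epsilon-r^*}.$$

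*(b) We have $r^*\le\frac43\max\{r_R,r_{NR}\}$. If $2^q\kappa\le1$, then also $r^*\le\beta/(2-2^q\kappa)$.*

*(c) If $0<\epsilon<\alpha/2$ and $L=\lceil\alpha/(2\epsilon)\rceil-1$, then $K(m,\epsilon)\ge\min\{k,(m-1)L\}$.*

In particular, fix $\alpha,\beta,s,n$ and let $k\to\infty$. Then networks of width $o(k)$ improve on the better single-feature radius by a factor of at most $4/3$.

**Corollary 4.3 (No Narrow Network Is Robust).** *If $\kappa\le2^{-q-1}$, $\epsilon\ge\beta$ and $\nu\le\epsilon/12$, then*
$$\operatorname{Acc}^*(m,\epsilon)\le\frac{1+8m\alpha/\epsilon}{k}+\delta.$$

In the setting of Li and Li, the right side is $\operatorname{polylog}(k)/k$. Their Theorem 4.4 claims robust accuracy $1-o(1)$.

We now turn to Q2. Call an initialization *axis-aligned* if every filter is a nonnegative multiple of a standard basis vector, and each class $i$ has exactly one nonzero filter on $u_i$ and exactly one on $v_i$. The smallest example has $m=2$. A label-independent example is $m=d$, with each class's filter matrix a positive multiple of the identity.

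**Theorem 4.4 (Adversarial Training Reduces the Robust Radius).** *Let $\nu=\delta=0$, $\kappa\le1$ and $\beta\le\epsilon<\alpha$. Train on the population loss from an axis-aligned initialization, with any $\eta,\tilde\eta>0$. Both methods drive their training loss to zero. As $t\to\infty$:*

- *Under standard training,*
$$\operatorname{rad}(F^{(t)})\to\frac{s^2\alpha^2+n^2\beta^2}{s\alpha(P+s)+n\beta(P+n)}=\Big(\frac12+O(\kappa)\Big)\beta.$$
- *Under adversarial training, the weight of each class on its own robust feature diverges, all other weights stay bounded, and*
$$\operatorname{rad}(F^{(t)})\to\frac{s\alpha}{P+s}\le\kappa\beta.$$

Thus adversarial training selects features as Li and Li describe. Yet for small $\kappa$, it is standard training that nearly attains the best radius available to narrow networks.

## 5 Technique Overview: Forging and Cancelling Features

### 5.1 Forgery Against Narrow Networks

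A rank inequality shows that, for any $m$ filters, all but $m/\theta$ coordinate vectors lie within distance $\theta$ of their common kernel. In a narrow network, most pairs of classes therefore cannot see slightly altered copies of each other's features. The adversary can then control the two outputs independently. It weakens the features of the class that responds less strongly, and writes the other class's best feature on all $P$ patches. This proves Theorem 4.2(a).

### 5.2 Cancellation in Wide Networks

If $a,b>0$ and $a^q+b^q=1$, then $\sigma(az)+\sigma(bz)-\sigma(z)$ is zero for $z\le\varrho$ and positive afterwards. So a *difference* of outputs can have a threshold, although no neuron has a bias. The price is that every rival class must hold the filter that supplies the term $\sigma(z)$. One filter can guard a block of about $\alpha/(2\epsilon)$ classes, and a small tilt of the filters separates the classes within a block. This proves Theorem 4.2(c).

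### 5.3 The Sharp Constant

Draw an arc $y\to j$ when $\alpha u_j$ lies within almost $2\epsilon$ of the kernel of $W_y$. A convexity argument shows that, along an arc between robust classes, $f_j$ must nearly dominate $f_y$ on faint patches. Such near-domination cannot continue around a short cycle. Random sampling then gives a class with few outgoing arcs. This class must see nearly every robust feature at resolution $2\epsilon/\alpha$, and the rank inequality gives the constant.

## 6 Conclusion, Limitations and Future Works

In this model, a feature that cannot be erased can still be forged, and resisting forgery takes about $2k\epsilon/\alpha$ filters per class. The law is specific to the bias-free, sum-pooled architecture with separate filters for each class. It does not dispute the empirical value of adversarial training.

Theorem 4.4 assumes noiseless data and axis-aligned initialization, and describes the limit of long training. The other results have none of these restrictions. Our optimal networks have small margins, and we do not know whether a gradient method finds them from random initialization. For bounded $\alpha/\epsilon$, we determine the required width only up to a constant factor.

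## A Preliminary Lemmas

Each $f_i$ is convex, nonnegative and continuously differentiable, with $f_i(0)=0$. It is unchanged by adding to its argument a vector orthogonal to $W_i$.

**Lemma A.1 (Scaling).** *For $0<\lambda<1$, the function $\sigma(\lambda z)-\lambda^q\sigma(z)$ is convex and nondecreasing. It is zero for $z\le\varrho$ and positive for $z>\varrho$. Hence $x\mapsto f_i(\lambda x)-\lambda^qf_i(x)$ is convex and nonnegative. Moreover,*
$$f_i(\lambda x)\le\psi(\lambda)f_i(x)\qquad\text{for all }\lambda\ge0. \tag{3}$$

*Proof.* The function vanishes for $z\le\varrho$. For $z>\varrho$, its derivative is $\lambda^q(\min\{1/\lambda,z/\varrho\}^{q-1}-1)$, which is positive and nondecreasing. Summing over filters gives the claim about $f_i$. For $\lambda\le1$, (3) follows from convexity and $f_i(0)=0$. For $\lambda>1$, apply the nonnegativity just proved with scale $1/\lambda$ at the point $\lambda x$. ∎

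Let $E$ be a coordinate subspace of $\mathbb R^d$ and $W$ a set of vectors. A standard basis vector $e\in E$ is *$\theta$-hidden from $W$ in $E$* if some $\tilde e\in E$ orthogonal to $W$ satisfies $\|\tilde e-e\|\le\theta$. The next lemma is a dual form of the rank bound of Fan and Hoffman (1954).

**Lemma A.2 (Most Coordinates Are Hidden).** *All but at most $|W|/\theta$ of the standard basis vectors of $E$ are $\theta$-hidden from $W$ in $E$.*

*Proof.* Let $H$ be the span of the projections of $W$ onto $E$. By duality, the distance from $e_i$ to $E\cap H^\perp$ equals $\max\{h_i:h\in H,\ \|h\|_1\le1\}$. Form the square matrix whose $i$-th row is a maximizer. Its rank is at most $|W|$. Its rows have $\ell_1$-norm at most one, so its eigenvalues have modulus at most one. Its trace, which is the sum of the distances, is therefore at most $|W|$. ∎

## B Detailed Proof for Section 3

*Proof of Proposition 3.1.* Let $w_{i,1}=\gamma u_i$. Against class $y$ and rival $j$, the worst perturbation adds $\epsilon(u_j-u_y)$ to every patch. So a class is $\epsilon$-robust exactly when
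$$s\,\sigma(\gamma(\alpha-\epsilon))>P\,\sigma(\gamma\epsilon).$$
At $\epsilon=r_R$ we have $(\alpha-\epsilon)/\epsilon=(P/s)^{1/q}$, so the inequality fails by (3). It then fails for all larger $\epsilon$. If $\epsilon<r_R$ and $\gamma\alpha\le\varrho$, it reads $s(\alpha-\epsilon)^q>P\epsilon^q$, which is true. For $w_{i,1}=\gamma v_i$, replace $(s,\alpha)$ by $(n,\beta)$. ∎

## C Detailed Proofs for Section 4

### C.1 Proof of Theorem 4.2(a), (b) and Corollary 4.3

**Part (a).** Put $r=r^*$ and $\theta=(\epsilon-r)/\alpha$. Suppose a network has $K>1+2m/\theta$ robust classes.

By Lemma A.2 with $E=\mathbb R^d$, for each $y$ there are at most $m/\theta$ classes $j$ such that $u_j$ or $v_j$ is not $\theta$-hidden from $W_y$. Since $\binom K2>Km/\theta$, there are robust classes $y\ne j$ and vectors
$$\tilde u_y,\tilde v_y\perp W_j,\qquad \tilde u_j,\tilde v_j\perp W_y,$$
each within $\theta$ of the corresponding feature.

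Let $M$ be the largest of $f_y(r\tilde u_y)$, $f_y(r\tilde v_y)$, $f_j(r\tilde u_j)$ and $f_j(r\tilde v_j)$. After exchanging $y$ and $j$ if necessary, $M=f_j(r\tilde e)$ for some $\tilde e\in\{\tilde u_j,\tilde v_j\}$. In a template of class $y$, make the replacements
$$\alpha u_y\mapsto(\alpha-r)\tilde u_y+r\tilde e,\qquad \beta v_y\mapsto(\beta-r)_+\tilde v_y+r\tilde e.$$
With the exact features in place of the altered ones, each patch would move by $r$. The coefficients in each new patch sum to at most $\alpha$, so each patch moves by at most $r+\theta\alpha=\epsilon$.

On the new input, orthogonality gives $F_j=PM$. Together with (3), it also gives
$$F_y=s f_y((\alpha-r)\tilde u_y)+n f_y((\beta-r)_+\tilde v_y)\le\Psi(r)M=PM.$$
This contradicts the robustness of $y$. ∎

*Remark.* The bound also holds if ties are broken by a fixed order of the classes. Run the argument with $r$ slightly above $r^*$. Then $F_y<F_j$ unless $M=0$. If $M=0$, the attack applies to both classes and defeats the one that loses ties. Now let $r\downarrow r^*$.

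**Part (b).** It suffices to show $\Psi(r)\le P$ at each proposed bound $r$.

First let $r=\frac43\max\{r_R,r_{NR}\}$ and $x=(P/s)^{1/q}\ge1$. Then $\alpha/r-1\le(3x-1)/4$. We have $(3x-1)/4\le x^2/2\le x^q/2$, and $(3x/4)^q\le x^q/2$ because $q\ge3$. So $s\psi(\alpha/r-1)\le P/2$. The other term of $\Psi$ is bounded in the same way.

Next let $r=\beta/(2-2^q\kappa)$, which lies in $[\beta/2,\beta]$. Then
$$\Psi(r)\le s(2\alpha/\beta)^q+n(\beta/r-1)=n2^q\kappa+n(1-2^q\kappa)<P.\qquad∎$$

**Corollary 4.3.** Part (b) gives $r^*\le2\beta/3$, so $\epsilon-\nu-r^*\ge\epsilon/4$. Apply part (a) at radius $\epsilon-\nu$, and then (1). ∎

### C.2 Proof of Theorem 4.2(c)

Assume $m\ge2$. Since $2L\epsilon<\alpha$, the number $z_1=\varrho(\alpha-L\epsilon)/(L\epsilon)$ exceeds $\varrho$. Choose $0<a<b<1$ with $a^q+b^q=1$ and $bz_1>\varrho$. Define
$$T(z)=\sigma(az)+\sigma(bz)-\sigma(z),$$
$$G(z)=a^{1-q}\sigma'(az)-b^{1-q}\sigma'(bz)=\min\{1/a,z_+/\varrho\}^{q-1}-\min\{1/b,z_+/\varrho\}^{q-1}.$$
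Both functions are nondecreasing, vanish for $z\le\varrho$, and are positive at $z_1$. For $T$, this follows from Lemma A.1 and $a^q+b^q=1$.

**The Network.** Select $\min\{k,(m-1)L\}$ classes and split them into at most $m-1$ blocks of size at most $L$. For a block $I$, put
$$w_I=\frac{\varrho}{L\epsilon}\sum_{i\in I}u_i.$$
Every class receives the filter $w_I$ for each block $I$ that does not contain it. A class $y\in I$ also receives the two filters
$$aw_I+ha^{1-q}u_y,\qquad bw_I-hb^{1-q}u_y,$$
where $h>0$ is small. This uses at most $m$ filters per class, and the rest are set to zero.

Let $f_0(x)=\sum_I\sigma(\langle w_I,x\rangle)$. Unselected classes have $f_j=f_0$. Since $\sigma'$ is Lipschitz, for $y\in I$ we have, uniformly on bounded sets as $h\to0$,
$$f_y(x)=f_0(x)+T(\langle w_I,x\rangle)+h\,G(\langle w_I,x\rangle)\langle u_y,x\rangle+O(h^2).$$

**Robustness.** Let $X'$ be within $\epsilon$ of a template of class $y\in I$. On its robust patches, $\langle w_I,x\rangle\ge z_1$. For every other pair of a block $I'$ and a patch $x$, we have $\langle w_{I'},x\rangle\le\varrho$, so the terms with $T$ and $G$ vanish. For $j\notin I$, this gives
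$$F_y(X')-F_j(X')\ge sT(z_1)-O(h).$$
For $j\in I\setminus\{y\}$, the terms with $T$ cancel. On robust patches $\langle u_y-u_j,x\rangle\ge\alpha-2\epsilon>0$, so
$$F_y(X')-F_j(X')\ge h\,s\,G(z_1)(\alpha-2\epsilon)-O(h^2).$$
Both bounds are uniform in $X'$ and positive for small $h$. Hence every selected class is robust. ∎

### C.3 The Sharp Upper Bound

**Proposition C.1.** *Let $c\in(0,\frac12]$ and $\gamma\in(0,1)$, and let $N\ge2$ be an integer with $N(1-\gamma)^{N-1}\le\frac12$. Suppose that $(\frac12+c)\beta\le\epsilon\le\alpha/2$ and $\kappa\le c/(16\cdot5^qN)$. Put $\tau=\epsilon/(\alpha+3\epsilon)$. Then*
$$K(m,\epsilon)\le\max\Big\{\frac{10N^2m}{c},\ \frac1{1-\gamma}\Big(1+\frac{m\alpha}{(2-\tau)\epsilon}\Big)\Big\}.$$

Fix a network of width $m$. Let $U$ and $V$ be the spans of the $u_i$ and of the $v_i$, and put
$$Q=\{x\in U:\|x\|\le\epsilon\},\qquad \mu=\frac{16s}{cn}\,\tau^{-q}.$$
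Since $1/\tau\le5\alpha/(2\epsilon)\le5\alpha/\beta$, the hypotheses give $\mu\le1/N$.

For distinct classes, draw an arc $y\to j$ if $u_j$ is $(2-\tau)\epsilon/\alpha$-hidden from $W_y$ in $U$.

**Lemma C.2 (A Hidden Feature Cannot Be Thresholded).** *If $y\to j$ and $g=f_j-f_y$, then*
$$\min_{\alpha u_j+Q}g\le4\tau^{-q}\operatorname{osc}_Qg.$$

*Proof.* Choose $e\in U$ with $e\perp W_y$ such that $\zeta=\alpha u_j-e$ has $\|\zeta\|\le(2-\tau)\epsilon$. Put $x_0=\frac{1-\tau}{2-\tau}\zeta$. Then
$$\|x_0\|\le(1-\tau)\epsilon,\qquad \|x_0\|+\|e\|\le\epsilon/\tau,\qquad x_0+e=\alpha u_j-\frac{\zeta}{2-\tau}\in\alpha u_j+Q.$$
In particular, the points $x_0$, $x_0+\tau^2e$, $\tau x_0$ and $\tau(x_0\pm e)$ lie in $Q$.

Define $\phi(z)=g(x_0+ze)$ and $\chi(z)=g(\tau(x_0+ze))$. The function $f_y$ is constant on each of these two lines. So $\phi$ and $\chi$ are convex, and so is $\chi-\tau^q\phi$ by Lemma A.1. A convex function lies above its tangent at $0$. Applying this first to $\chi-\tau^q\phi$ and then to $\chi$ gives
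$$\tau^q\big[\phi(1)-\phi(0)-\phi'(0)\big]\le\chi(1)-\chi(0)-\chi'(0)\le\chi(1)+\chi(-1)-2\chi(0)\le2\operatorname{osc}_Qg.$$
Convexity also gives
$$\phi'(0)\le\frac{\phi(\tau^2)-\phi(0)}{\tau^2}\le\tau^{-2}\operatorname{osc}_Qg.$$
Finally, $\phi(0)\le\operatorname{osc}_Qg$ because $g(0)=0$. Hence $\phi(1)\le(2\tau^{-q}+\tau^{-2}+1)\operatorname{osc}_Qg$, which proves the lemma. ∎

Call a set $S$ of classes *separated* if, for every $y\in S$, the vector $v_y$ is $c/4$-hidden in $V$ from $\bigcup_{j\in S\setminus\{y\}}W_j$.

**Lemma C.3 (No Short Cycles).** *In a separated set of $\epsilon$-robust classes, every directed cycle has length greater than $1/\mu$.*

*Proof.* Let $\tilde v_y$, for $y\in S$, be the vectors that witness separation. For $x\in Q$, define
$$\underline f_y(x)=f_y\big(x+\tfrac\beta2\tilde v_y\big),\qquad \overline f_y(x)=\max\big\{f_y(x),\ f_y\big(x+(1+c)\tfrac\beta2\tilde v_y\big)\big\}.$$
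Convexity gives $\underline f_y\le\frac c{1+c}f_y+\frac1{1+c}\overline f_y$. Therefore
$$0\le\overline f_y-f_y\le\frac{1+c}c\big(\overline f_y-\underline f_y\big). \tag{4}$$
For distinct $y,j\in S$, put
$$D_{yj}=\max_Q\big(\overline f_j-\underline f_y\big),\qquad \omega_{yj}=D_{yj}+D_{jy}.$$
By (4) we have $\underline f_i\le\overline f_i$, which gives the triangle inequality $D_{yj}\le D_{yi}+D_{ij}$.

*Step 1: robustness bounds $D_{yj}$.* For $x\in Q$ and $\lambda\in\{0,1+c\}$, consider the patch
$$x+\tfrac\beta2\tilde v_y+\lambda\tfrac\beta2\tilde v_j.$$
Its difference from $\beta v_y$ has norm at most $\epsilon$ in $U$. In $V$, the norm is at most
$$\frac{(1+c)\beta}2+\frac c4\cdot\frac{(2+c)\beta}2\le\Big(\frac12+c\Big)\beta\le\epsilon.$$
So this patch may replace every non-robust patch of class $y$. By separation, the largest value of $f_j-f_y$ on such patches is $D_{yj}$. The robust patches may be moved anywhere in $\alpha u_y+Q$. Robustness of $y$ thus implies
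$$nD_{yj}<s\min_{\alpha u_y+Q}(f_y-f_j). \tag{5}$$

*Step 2: $\omega_{yj}$ bounds the oscillation.* For all $x,x'\in Q$,
$$\big(\overline f_j-\underline f_y\big)(x)+\big(\overline f_y-\underline f_j\big)(x')\le\omega_{yj}.$$
Since $\underline f\le\overline f$, this gives $\operatorname{osc}_Q(\overline f_j-\overline f_y)\le\omega_{yj}$, and in particular $\omega_{yj}\ge0$. Taking $x=x'$ and using (4) gives
$$(\overline f_y-f_y)+(\overline f_j-f_j)\le\frac{1+c}c\,\omega_{yj}\quad\text{on }Q.$$
Both terms on the left are nonnegative, so
$$\operatorname{osc}_Q(f_j-f_y)\le\Big(1+\frac{2(1+c)}c\Big)\omega_{yj}\le\frac4c\,\omega_{yj}. \tag{6}$$

*Step 3: summing around a cycle.* Let $y\to j$ be an arc in $S$. Apply (5) with $y$ and $j$ exchanged, then Lemma C.2, then (6). The result is
$$D_{jy}<\mu\,\omega_{yj}.$$
Label a cycle $y_1\to\dots\to y_\ell\to y_1$ so that $\omega=\omega_{y_\ell y_1}$ is largest among its arcs. By the triangle inequality,
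$$\omega=D_{y_\ell y_1}+D_{y_1y_\ell}\le\sum_{i=1}^{\ell-1}D_{y_{i+1}y_i}+D_{y_1y_\ell}<\ell\mu\omega.$$
Since $\omega\ge0$, this forces $\ell\mu>1$. ∎

*Proof of Proposition C.1.* Restrict the digraph to the $K$ robust classes, and assume $K>10N^2m/c$. Suppose that every vertex has out-degree at least $\gamma K$. Draw vertices $y_1,\dots,y_N$ independently and uniformly.

Condition on all draws except $y_i$. These classes have at most $Nm$ filters. By Lemma A.2, there are at most $4Nm/c$ values of $y_i$ for which $v_{y_i}$ is not $c/4$-hidden from them in $V$. At most $N$ values repeat another draw. By a union bound over $i$, the draws are distinct and form a separated set except with probability at most $5N^2m/(cK)<\frac12$.

Also, every draw has an out-neighbor among the other draws, except with probability at most $N(1-\gamma)^{N-1}\le\frac12$. So some separated set of size $N$ contains an out-neighbor of each of its vertices. It then contains a directed cycle of length at most $N\le1/\mu$, contradicting Lemma C.3.

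Hence some robust class $y$ has out-degree below $\gamma K$. More than $(1-\gamma)K-1$ of the vectors $u_j$ are then not $(2-\tau)\epsilon/\alpha$-hidden from $W_y$ in $U$. Lemma A.2 gives
$$(1-\gamma)K-1\le\frac{m\alpha}{(2-\tau)\epsilon}.\qquad∎$$

### C.4 Proof of Theorem 4.1

In the first case, (2) shows that eventually $\epsilon+\nu<r_{NR}$. Proposition 3.1 gives $K(1,\epsilon+\nu)=k$, and (1) completes the proof.

In the second case, Theorem 4.2(c) gives
$$K(m,\epsilon+\nu)\ge(1-o(1))\min\Big\{k,\frac{m\alpha}{2\epsilon}\Big\}.$$
For the upper bound, fix $\gamma\in(0,1)$ and a corresponding $N$. Eventually, Proposition C.1 applies at radius $\epsilon-\nu$ with $c/2$ in place of $c$. Since $\alpha/\epsilon\to\infty$, the second term of its maximum dominates, and $\tau\to0$. Thus
$$K(m,\epsilon-\nu)\le\frac{1+o(1)}{1-\gamma}\cdot\frac{m\alpha}{2\epsilon}.$$
Here $\gamma$ is arbitrary. The theorem follows from (1), $K\le k$ and $\delta=o(1/k)$. ∎

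### C.5 Proof of Theorem 4.4

In this proof, constants in estimates along the trajectory may depend on everything except $t$.

**Weight Decomposition.** We first show by induction that every filter stays on its axis. Fix a class $y$, and let $A_tu_y$ and $B_tv_y$ be its two filters on its own features. Since $\sigma'(0)=0$, a patch on a coordinate axis activates only filters on that axis. The training patches of class $y$ are therefore $\tilde\alpha_tu_y$ and $\tilde\beta_tv_y$. In standard training, $(\tilde\alpha_t,\tilde\beta_t)=(\alpha,\beta)$. In adversarial training,
$$\tilde\alpha_t=\alpha-\min\{\epsilon,\tilde\eta\sigma'(\alpha A_t)A_t\},\qquad \tilde\beta_t=\beta-\min\{\epsilon,\tilde\eta\sigma'(\beta B_t)B_t\}.$$
Each filter receives gradient only from patches on its own axis, and zero filters stay zero. Writing $\ell_t$ for one minus the softmax probability of $y$ on its training input, we obtain
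$$A_{t+1}=A_t+\frac\eta k\,\ell_t\,s\,\sigma'(\tilde\alpha_tA_t)\tilde\alpha_t,\qquad B_{t+1}=B_t+\frac\eta k\,\ell_t\,n\,\sigma'(\tilde\beta_tB_t)\tilde\beta_t.$$
Both sequences stay positive and are nondecreasing, which closes the induction. Since $\tilde\alpha_t\ge\alpha-\epsilon>0$, we have $A_{t+1}-A_t=\Theta(\ell_t)$.

**Non-diagonal Terms Are Bounded.** Filters on axes that carry no feature never move. Consider a filter of a class $j\ne y$ on $u_y$ or $v_y$, with coefficient $C$. Any nonzero update has sign opposite to $C$ and size at most $\eta P\alpha$. So $|C|\le\max\{|C_0|,\eta P\alpha\}$ at all times. The wrong outputs on the training input of class $y$ are therefore bounded, and $\ell_t=\Theta(e^{-F_y})$ on that input.

We will use an elementary fact. If $H_t\ge0$ and $H_{t+1}-H_t=\Theta(e^{-H_t})$, then $e^{H_{t+1}}-e^{H_t}=\Theta(1)$, and hence $H_t=\log t+O(1)$.

**Standard Training.** Both increments are $\Theta(\ell_t)$, and $H_t=s\alpha A_t+n\beta B_t$ equals $F_y+O(1)$. So $H_t=\log t+O(1)$ and $\ell_t=\Theta(1/t)$. Both $A_t$ and $B_t$ diverge, and their increments eventually have ratio $s\alpha:n\beta$. Therefore
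$$\frac{(A_t,B_t)}{\log t}\to\frac{(s\alpha,\,n\beta)}{s^2\alpha^2+n^2\beta^2}.$$

**Adversarial Training.** Once $\tilde\eta\sigma'(\beta B_t)B_t\ge\beta$, we have $\tilde\beta_t\le0$ because $\epsilon\ge\beta$, and $B_t$ stops moving. Its increments are bounded, so $B_t$ is bounded.

If $A_t$ were also bounded, then $\ell_t$ would be bounded below, contradicting $A_{t+1}-A_t=\Theta(\ell_t)$. So $A_t\to\infty$, and eventually $\tilde\alpha_t=\alpha-\epsilon$. Apply the elementary fact to $H_t=s(\alpha-\epsilon)A_t$. It gives $\ell_t=\Theta(1/t)$ and
$$\frac{(A_t,B_t)}{\log t}\to\Big(\frac1{s(\alpha-\epsilon)},\,0\Big).$$

**The Limiting Radius.** In both cases the training loss tends to zero, and the limit $(a,b)$ of $(A_t,B_t)/\log t$ is the same for all classes. Uniformly on bounded sets,
$$\frac{f_y^{(t)}(x)}{\log t}\to a\langle u_y,x\rangle_++b\langle v_y,x\rangle_+.$$
At a radius $r\le\beta$, the worst-case margin of this limiting network is
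$$sa(\alpha-r)+nb(\beta-r)-Pr(a+b).$$
This is strictly decreasing in $r$ and vanishes at
$$r_\infty=\frac{s\alpha a+n\beta b}{(P+s)a+(P+n)b}.$$
We have $r_\infty<\beta$ because $s\alpha\le n\beta$. By uniform convergence, $\operatorname{rad}(F^{(t)})\to r_\infty$. Substituting the two values of $(a,b)$ gives the stated limits. Their estimates in terms of $\kappa$ follow from $s/n\le s\alpha/(n\beta)\le\kappa$. ∎
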